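# Inapproximability of Dynamic Resource Allocation with Activities of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dynamic resource allocation problem of Farias and Van Roy, in which $N$ activities with state set $\mathcal S$ share $M$ resources for $T$ periods. For every $\epsilon>0$, the problem is strongly NP-hard to approximate within $N^{1-\epsilon}$, even with one resource, two tasks, and a number of states depending only on $\epsilon$. For nonnegative, time-invariant data in which every task leaves a fraction $\delta$ of each resource unused, we give an $O(M|\mathcal S|/\delta)$-approximation. Unless P = NP, the exponent of $1/\delta$ cannot be lowered when $\delta$ is part of the input.

## 1 Introduction

In the dynamic resource allocation (DRA) problem, each of $N$ activities is a deterministic finite-state system. The task chosen for an activity in a period fixes its utility, its use of $M$ shared resources, and its next state. One seeks a schedule for $T$ periods that respects the capacities and has the greatest average utility.

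Farias and Van Roy [5] introduced the problem and gave two algorithms. One is accurate when $MT\ll N$, and the other when capacities are large compared with the needs of a task. Using [3], they also ruled out constant-factor approximation. That reduction has $M\gg N$, and they remarked that other regimes might admit good approximations. A natural candidate is the regime of many simple activities, few resources, and a long horizon.

The earlier lower bounds we know of do not settle this regime. With one resource per edge of a graph, DRA contains independent set, and so is hard to approximate within $N^{1-\epsilon}$ [3, 14]. Resources can be traded for periods, but the activities then need enough states to count the edges. The PSPACE-hardness of deterministic restless bandits [10] also uses growing state spaces. Constant factors are known for certain structured classes of restless bandits [9].

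We prove that bounding the size of the activities does not help. For every $\epsilon>0$ there is one fixed finite-state system with two tasks for which the following holds. Given $N$ copies of it, differing only in their consumption of a single resource, it is NP-hard to distinguish average utility at least $1-1/N$ from average utility below $N^{\epsilon-1}$. All numbers, including the horizon, are polynomially bounded. Thus the factor $N$, obtained by running just one activity, has the best possible exponent. The construction uses the freedom, allowed in [5], for idling to end an activity.

We also identify the source of the difficulty. Suppose the data are nonnegative and time-invariant, and each task leaves a fraction $\delta$ of every resource unused. Then a factor $O(M|\mathcal S|/\delta)$ is achievable for all $N$ and $T$. Our hard instances have $\delta=1/(2N)$, so the exponent of $1/\delta$ is optimal too.

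The obstacle to the lower bound is that an activity carries only $O(\log N)$ bits, and a schedule may abandon almost all activities. Any $N^\epsilon$ survivors must together describe a Boolean formula and be forced to check that it is satisfiable. We arrange this without the PCP theorem. Expressing a computation by a coloring and a universal condition follows Fagin [4] and Feder and Vardi [6]. Using condensers to widen an approximation gap follows Zuckerman [14].

Section 2 sets up the problem. Section 3 gives a short argument for a weaker bound with only three states. Section 4 introduces a subset selection problem and proves it hard, and Section 5 amplifies the gap. Section 6 reduces that problem to DRA and contains the main result, Theorem 2. Section 7 presents the algorithm, and Section 8 discusses extensions and limitations.

## 2 Problem Formulation

Activity $n$ has a given initial state $x_{n,1}\in\mathcal S$ and is assigned tasks $a_{n,t}\in\mathcal A$. The problem is

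$$
\begin{array}{lll}
z^*=\max & \frac1{NT}\sum_{n,t}u_n(x_{n,t},a_{n,t})\\
\text{s.t.} & \sum_n r_{n,m}(x_{n,t},a_{n,t})\le R_m & \forall m,t,\\
& x_{n,t+1}=f_n(x_{n,t},a_{n,t}) & \forall n,t.
\end{array}
$$

Utilities and consumptions are nonnegative rationals, and $R_m>0$. One task, *idle*, earns and consumes nothing but may change the state. As in [5], polynomial time allows polynomial dependence on $T$, and $\overline U$ is the largest time-averaged utility of a trajectory of one activity.

An algorithm has *factor* $\alpha$ if it returns a feasible schedule of value at least $z^*/\alpha$. Factor $N$ is immediate: use dynamic programming to find the best feasible schedule in which all but one activity idle.

An instance has *headroom* $\delta\in(0,1/2]$ if $r_{n,m}(x,a)\le(1-\delta)R_m$ for all $n,m,x,a$.

## 3 Complexity with Three States

How simple can the activities be before constant factors are lost? Our first example uses activities that hold resources while waiting, as in deadlock prediction [8], to realize the conflict graph of Feige et al. [7].

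**Theorem 1.** *DRA with $M=2$, $|\mathcal S|=|\mathcal A|=3$, and consumptions and capacities written in binary is NP-hard to approximate within any constant factor.*

**Proof:** By [1, 11], for every $\eta>0$ there is a $k$ for which the following is NP-hard. Given constraints, each on two distinct variables with values in $\{1,\dots,k\}$, distinguish the case that all can be satisfied from the case that at most a fraction $\eta$ can.

Number the variables $1,\dots,I$. Create an activity for each constraint, on variables $i>i'$, and each pair of values $(j,j')$ satisfying it. We may assume $N\ge2$. Put

$$H(i,j)=(N^{ik+j},\,N^{ik+k+1-j}),\qquad R_1=R_2=N^{Ik+k+2},\qquad T=2N.$$

The activity has a first stage with holding $H=H(i,j)$, a second stage with holding $H=H(i',j')$, and an absorbing state in which nothing is consumed or earned. In either stage, *wait* consumes $H$ and keeps the state, *advance* consumes $R-(N-1)H$ and moves to the next state, and idle moves to the absorbing state. Advancing from the second stage earns 1. Nothing else earns utility.

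An advance uses more than half of each resource, so two cannot occur together. If one activity advances with holding $H$ while another waits with $H'$, then $H'\le(N-1)H$. The entries are powers of $N$, so $H'\le H$.

Suppose two earning activities give different values to a variable $i$. When the first of them advances from its stage for $i$, the other is waiting in a stage for $i$ or for a larger variable. Either way $H'\not\le H$, a contradiction. The earning activities therefore correspond to distinct constraints satisfied by one assignment.

Conversely, given an assignment, idle the activities that disagree with it. Perform the remaining advances one at a time, in decreasing order of variable. Every waiting activity then has $H'\le H$, so the schedule is feasible. Hence $NTz^*$ is the maximum number of simultaneously satisfiable constraints. □

A near-linear factor with small numbers requires a different construction.

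## 4 A Subset Selection Problem

A *rule* consists of positive integers $d,q$, a finite set $\Gamma$ of colors, and a Boolean formula

$$\psi(v_0,\dots,v_q;\gamma_1,\dots,\gamma_q),\qquad v_i\in\mathbb Z^d,\quad\gamma_i\in\Gamma.$$

Its atoms are linear inequalities with integer coefficients in the entries of the $v_i$, and statements that $\gamma_i$ equals a specified color. We require $\psi$ to be true whenever $v_0=\dots=v_q$.

A finite set $X\subset\mathbb Z^d$ is *admissible* if for every $v_0\in X$ there is a coloring $\chi:X\to\Gamma$ such that

$$\psi(v_0,\dots,v_q;\chi(v_1),\dots,\chi(v_q))\qquad\text{for all }v_1,\dots,v_q\in X.$$

We construct one fixed rule for which large admissible subsets are hard to detect.

### 4.1 Encoding a Formula

Let $\phi$ be a Boolean formula written as a string of $\ell\ge2$ bits. Let $k$ be the least prime at least $\ell^2$. Let $P_\phi$ be the polynomial over $\mathbb F_k$, of degree below $\ell$, whose coefficients are these bits. With $\langle\cdot,\cdot,\cdot\rangle$ denoting iterated Cantor pairing, define

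$$E_\phi=\{\langle\ell,i,P_\phi(i)\rangle:0\le i<k\}.$$

This is a set of $k$ integers of magnitude $\ell^{O(1)}$. For any $\phi'\ne\phi$, of any length,

$$|E_\phi\cap E_{\phi'}|<\ell.\tag{1}$$

Consider the binary strings whose ones occupy exactly the positions $E_{\phi'}$ for some satisfiable $\phi'$. They form a language in NP. Fix a one-tape nondeterministic polynomial-time machine for it, and apply the standard translation of computations into tilings [13]. Rows describe successive steps. The bottom row is an initial configuration with arbitrary input, the top row is accepting, and the head cannot cross the other two sides.

This gives a fixed finite tile set $\Gamma$, with lists of the pairs allowed horizontally, the pairs allowed vertically, and the tiles allowed on each side of a square. Let $\Gamma_1\subset\Gamma$ be the tiles representing an input symbol 1. For a constant $\kappa_0$, the valid tilings $\tau$ of $\{0,\dots,p-1\}^2$ have two properties.

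- **(T1)** The set $\{c:\tau(c,0)\in\Gamma_1\}$ equals $E_{\phi'}$ for some satisfiable $\phi'$.
- **(T2)** If $\phi$ is satisfiable and $p\ge\ell^{\kappa_0}$, this set equals $E_\phi$ for some valid tiling.

Let $p$ be the least prime exceeding $\ell^{\kappa_0}$, $\ell^{165}$, and $\max E_\phi$. We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$.

### 4.2 Assigning Cells by Hashing

A *label* is an element $\theta=(w,W,b,c)$ of

$$\Theta=\mathbb F_p^5\times\mathbb F_p^{2\times5}\times\mathbb F_p^2\times E_\phi\subset\mathbb F_p^{18}.$$

A label $\theta_0=(w_0,W_0,b_0,c_0)$ assigns to every label $\theta$ the cell $W_0w+b_0$ of the square.

**Lemma 1.** *Let $Y\subseteq\Theta$ with $|Y|\ge|\Theta|/\ell$. Then some $\theta_0\in Y$ maps $Y$ onto the whole square, and at least $\ell$ values of $c$ occur in $Y$.*

**Proof:** At least $p^5/\ell$ values of $w$ occur in $Y$. For uniformly random $(W_0,b_0)$, their images are uniform and pairwise independent. The number landing in a given cell has mean at least $p^3/\ell$ and variance at most its mean. By Chebyshev's inequality, the cell is missed with probability at most $\ell/p^3$. So some cell is missed with probability at most $\ell/p<1/\ell$.

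At least a fraction $1/\ell$ of all pairs $(W_0,b_0)$ occur in $Y$, so one of these misses no cell. Finally, at least $k/\ell\ge\ell$ values of $c$ occur. □

Given labels $\theta_0,\theta_1,\theta_2$, put $y=W_0w_1+b_0$ and $y'=W_0w_2+b_0$. Colors $\gamma_1,\gamma_2$ are *compatible* with these labels if all of the following hold.

1. If $y=y'$, then $\gamma_1=\gamma_2$.
2. If $y'$ is immediately to the right of $y$, or immediately above it, then $(\gamma_1,\gamma_2)$ is allowed in that direction.
3. If $y$ lies on a side of the square, then $\gamma_1$ is allowed on that side.
4. If $y=(c_2,0)$, then $\gamma_1\in\Gamma_1$.

Each premise is a Boolean combination of equations over $\mathbb F_p$, of degree at most two in the entries of the three labels. The coefficients are integers independent of $p$ and $\phi$. For example, $y'$ is immediately to the right of $y$ exactly when $y'=y+(1,0)$ and the first coordinate of $y$ is not $-1$.

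### 4.3 Removing the Products

A rule cannot multiply entries. We supply the products by making $p$ vectors for each label:

$$v(\theta,j)=(\theta,\ j,\ j\theta\bmod p,\ p)\in\mathbb Z^{38},\qquad V_\phi=\{v(\theta,j):\theta\in\Theta,\ j\in\mathbb F_p\}.$$

An ordered pair $v(\theta,j),v(\theta,j')$ is said to have label $\theta$ and *step* $\mu=j-j'\in\mathbb F_p$. Modulo $p$, its difference contains both $\mu$ and $\mu\theta$.

For three labels, write $\xi=(1,\theta_0,\theta_1,\theta_2)\in\mathbb F_p^{55}$. A *certificate* for them is a list of 165 pairs, indexed by $(\alpha,i)\in\{1,\dots,55\}\times\{0,1,2\}$, with the following property. For some $\lambda\ne0$, every pair $(\alpha,i)$ has label $\theta_i$ and step $\lambda\xi_\alpha$.

Linear congruences suffice to recognize a certificate. First compare the labels. Next check that the three pairs $(1,i)$ have a common nonzero step $\lambda$. Their differences contain all the numbers $\lambda\xi_\alpha$, which can then be compared with the steps of the other pairs.

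The differences in a certificate contain every product $\lambda\xi_\alpha\xi_\beta$. So any equation of degree at most two in the labels becomes, on multiplication by $\lambda$, an equivalent linear congruence in the entries of the certificate.

Finally, if $F$ is a fixed integer linear form in entries from $[0,p)$, then $F\equiv0\pmod p$ is a fixed finite disjunction of equations $F=ip$. These are linear, because $p$ is an entry of $v_0$.

There is consequently a rule with $d=38$ and $q=332$, independent of $\phi$, which on $V_\phi$ says:

> If $v_3,\dots,v_{332}$ form a certificate for the labels of $v_0,v_1,v_2$, then $\gamma_1,\gamma_2$ are compatible with those labels.

When all the vectors coincide, the test for a nonzero step fails and the rule is true, as required.

Call a label *heavy* in $X\subseteq V_\phi$ if at least $p/\ell$ vectors of $X$ have that label.

**Lemma 2.** *Any three heavy labels, not necessarily distinct, have a certificate made of vectors in $X$.*

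**Proof:** Consider the points $(j_{\alpha,i})\in\mathbb F_p^{165}$ with $v(\theta_i,j_{\alpha,i})\in X$ for all $\alpha,i$. There are at least $(p/\ell)^{165}>p^{164}$ of them. The line spanned by the nonzero vector $(\xi_\alpha)_{\alpha,i}$ has $p^{164}$ cosets. Two of the points therefore differ by $\lambda(\xi_\alpha)_{\alpha,i}$ with $\lambda\ne0$. Pairing their coordinates gives a certificate. □

We can now establish a first gap.

**Lemma 3.** *If $\phi$ is satisfiable, then $V_\phi$ is admissible. Otherwise every admissible subset of $V_\phi$ has fewer than $2|V_\phi|/\ell$ elements.*

**Proof:** If $\phi$ is satisfiable, take $\tau$ from (T2). Given $v_0$, color each vector by the tile in the cell that the label of $v_0$ assigns to its label. Conditions 1–4 then always hold.

Now let $X\subseteq V_\phi$ be admissible, with $|X|\ge2|V_\phi|/\ell$. Labels that are not heavy account for at most $|V_\phi|/\ell$ of its vectors. So the set $Y$ of heavy labels has $|Y|\ge|\Theta|/\ell$. Take $\theta_0$ from Lemma 1, a vector $v_0\in X$ with that label, and a coloring $\chi$ for $v_0$. By Lemma 2, conditions 1–4 hold for all $v_1,v_2\in X$ with heavy labels.

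Every cell receives such a vector. By condition 1, their colors define a tiling $\tau$ of the whole square, and by conditions 2 and 3 it is valid. By condition 4 and Lemma 1, $\tau(c,0)\in\Gamma_1$ for at least $\ell$ elements $c\in E_\phi$. By (T1), these elements lie in $E_{\phi'}$ for a satisfiable $\phi'$. Inequality (1) forces $\phi'=\phi$. □

## 5 Amplifying the Gap

We use the following theorem on somewhere condensers [2, 12, 14].

> For all $\epsilon,\beta\in(0,1)$ there are constants $D_0$ and $\kappa\in(0,1]$ and, for all large $L$, polynomial-time computable maps $C_1,\dots,C_{D_0}:\{0,1\}^L\to\{0,1\}^{L'}$ with $L'\ge\kappa L$ and the following property. If $\zeta$ is uniform on a set $Z$ of at least $2^{\epsilon L}$ strings, the law of $(C_1(\zeta),\dots,C_{D_0}(\zeta))$ is within total variation distance $2^{-\Omega(L)}$ of a mixture of laws, each having a coordinate that takes no value with probability above $2^{-(1-\beta)L'}$.

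For large $L$, one of the laws in the mixture gives probability at least $1/2$ to $\prod_iC_i(Z)$. Hence, for some $i$,

$$|C_i(Z)|\ge2^{(1-\beta)L'-1}\ge2^{(1-2\beta)L'}.\tag{2}$$

When $\beta\le1/4$, this also shows that $L'\le2L$.

**Lemma 4.** *For every $\epsilon\in(0,1)$ there is a rule with $q=332$ and the following property. From any sufficiently long formula $\phi$, one can compute in polynomial time a set $V$ of $N\ge\ell$ vectors with entries in $\{0,\dots,N\}$. If $\phi$ is satisfiable, $V$ is admissible. Otherwise every admissible subset of $V$ has fewer than $N^\epsilon$ elements.*

**Proof:** Put $h=\lceil\log_2|V_\phi|\rceil$. Then $2^h\le\ell^{\kappa_1}$ for an absolute constant $\kappa_1\ge1$. Apply the condenser theorem with $\beta=1/(8\kappa_1)$ and $L=\lceil h/\kappa\rceil$. Set $N=2^L$, which is polynomial in $\ell$ and at least $p$.

Cut each output into $e=\lfloor L'/h\rfloor$ pieces of $h$ bits, discarding the remainder. Here $1\le e=O(1)$ and $L'\le2eh$. The density of a set of strings is at most the product of the densities of its projections to the pieces. So if $|Z|\ge N^\epsilon$, then by (2) some piece of some $C_i(Z)$ has density at least

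$$2^{-2\beta L'/e}\ge2^{-4\beta h}\ge\ell^{-1/2}.$$

Compose each piece with a map from $\{0,1\}^h$ to $V_\phi$ that is at most two-to-one. Repeating maps if necessary, we obtain $G_1,\dots,G_D:\{0,1\}^L\to V_\phi$, with $D$ depending only on $\epsilon$. For $\ell\ge16$,

$$|Z|\ge N^\epsilon\quad\Longrightarrow\quad\max_i|G_i(Z)|\ge\frac{|V_\phi|}{2\sqrt\ell}\ge\frac{2|V_\phi|}{\ell}.\tag{3}$$

Let $V$ consist of the $N$ vectors $(\zeta,G_1(\zeta),\dots,G_D(\zeta))$, with $\zeta$ read as an integer. The new rule has colors $\Gamma^D$ and imposes the old rule on each of the $D$ components.

If $V_\phi$ is admissible, coloring componentwise shows that $V$ is admissible. Conversely, suppose the vectors indexed by $Z$ form an admissible set. Choosing one preimage in $Z$ for each element of $G_i(Z)$ shows that $G_i(Z)$ is admissible for the old rule. Lemma 3 and (3) complete the proof. □

## 6 Reduction to Dynamic Resource Allocation

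Fix the rule of Lemma 4, and create one activity for each $v\in V$. We may assume $N\ge q+1$. We first use a constant number of tasks and resources, and then reduce these to two tasks and one resource.

### 6.1 The Activities

Write $\psi$ as a finite disjunction of *cases*. Each case prescribes the colors $\gamma_1,\dots,\gamma_q$ and a list of inequalities

$$F:\qquad\sum_{i=0}^qF_i(v_i)\le0,$$

where the $F_i$ are affine with integer coefficients. Negated atoms also take this form, because the vectors are integral.

The *symbols* are the cases, the brackets $[_i$ and $]_i$ for $0\le i\le q$, and a rest symbol $*$. A *$q$-block* consists of $[_q$, one case, and $]_q$. For $i<q$, an *$i$-block* consists of $[_i$, one or more $(i+1)$-blocks, and $]_i$. A *script* is a sequence of $0$-blocks and rest symbols.

Every task other than idle announces a symbol. With an opening bracket, the task also specifies whether the activity *joins* that block. With $[_0$, it further specifies a color, which the activity keeps for that block. An activity must meet three requirements.

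- **(a)** Its announcements form a prefix of a script.
- **(b)** Before closing any $i$-block with $i<q$, it has joined at least one of the $(i+1)$-blocks inside it.
- **(c)** When it announces a case, its color equals the prescribed $\gamma_i$ for every $i\ge1$ at which it has joined the current $i$-block.

Idling, or breaking a requirement, consumes nothing and leads to an absorbing *dead* state. A live activity is *qualified* once it has closed a $0$-block that it joined.

To enforce all this, the state need only record the nesting depth, the last symbol, the color, two bits per level, and whether the activity is qualified. The state set and transition function therefore depend only on the rule.

### 6.2 The Resources

Choose a multiple $B$ of $2N$, with $B=O(N)$, such that $|F_i(v)|<B/2$ for all $F$, $i$, and $v\in V$. There is one resource for each symbol and one for each inequality. All have capacity $R=(q+1)B$. A legal task of a live activity $v$ consumes the following and nothing else.

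- Announcing a symbol uses $R/N$ of that symbol's resource.
- Throughout a $0$-block that $v$ has joined, including its two brackets, $v$ also uses $R-R/(2N)$ of every symbol resource other than the one it announces.
- Suppose $v$ announces a case containing $F$. Let $I\subseteq\{0,\dots,q\}$ be the levels at which it has joined the current block. Its use of resource $F$ is
$$\min\Big\{R-\frac B2,\ \sum_{i\in I}\big(B+F_i(v)\big)\Big\}.\tag{4}$$

All these amounts are integers between $0$ and $R-R/(2N)$.

**Lemma 5.** *At any time in a feasible schedule, the set $X$ of live qualified activities is admissible.*

**Proof:** Take $v_0\in X$, and consider the periods of a $0$-block that $v_0$ joined and closed. Every member of $X$ acted legally throughout them. Each announced the same symbols as $v_0$, since only $R/(2N)$ of any other symbol resource was left. In particular, each chose a color at the opening bracket. Let $\chi$ be this coloring.

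Fix $v_1,\dots,v_q\in X$. We may assume $v_0,\dots,v_q$ are not all equal, since $\psi$ is true otherwise. By (b), $v_1$ joined a $1$-block inside the $0$-block. Again by (b), $v_2$ joined a $2$-block inside that one, and so on. We obtain nested blocks, with $v_i$ having joined the block at level $i$. Consider the case announced in the innermost block. By (c), it prescribes the colors $\chi(v_1),\dots,\chi(v_q)$.

Let $F$ be one of its inequalities. There are at least two distinct activities among $v_0,\dots,v_q$, and each uses more than $B/2$ of resource $F$. None of them can therefore use $R-B/2$, so each uses the full sum in (4). All terms of these sums are positive, and hence

$$\sum_{i=0}^q\big(B+F_i(v_i)\big)\le R=(q+1)B.$$

Thus $F$ holds. The whole case is satisfied, and so is $\psi$. □

**Lemma 6.** *If $V$ is admissible, there is a feasible schedule in which all activities qualify within $5N^{q+1}$ periods and announce $*$ thereafter.*

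**Proof:** All activities follow one script. It has $N$ blocks at level $0$, and every block at a level below $q$ has $N$ sub-blocks. In each of these lists of $N$ blocks, the $n$th is joined by activity $n$ alone.

In the $0$-block joined by $v_0$, use a coloring that admissibility provides for $v_0$. In the innermost of the nested blocks joined by $v_0,\dots,v_q$, announce a case that this tuple satisfies. Requirements (a)–(c) then hold.

The announced symbol's resource has load $R$, and the other symbol resources are used by at most one activity. Each inequality of an announced case has load at most $\sum_i(B+F_i(v_i))\le R$. The number of periods before resting is $2\sum_{i=0}^qN^{i+1}+N^{q+1}\le5N^{q+1}$. □

### 6.3 One Resource and Two Tasks

Number the resources above $1,\dots,M_0$. Encode the tasks by distinct strings of $J$ bits, with $*$ encoded by all ones. Unused strings stand for idle. Both $M_0$ and $J$ depend only on the rule.

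The final instance has one resource of capacity $R$ and two tasks, *work* and idle. Each old period becomes a *frame* of $J+M_0$ periods.

In the first $J$ periods, an activity spells an old task, using work for 1 and idle for 0, and consumes nothing. In period $J+m$, work consumes the amount of resource $m$ that this task required, and idle leads to the dead state. The old transition is applied at the end of the frame. The new state records the old state, the position in the frame, and the bits spelled. Work earns 1 if the recorded old state is live and qualified, and nothing else earns utility.

A feasible new schedule induces a feasible old one, in which an activity that died within a frame is regarded as having idled in that frame. By Lemma 5, the activities earning in any one period lie in an admissible set. If $\phi$ is unsatisfiable, there are fewer than $N^\epsilon$ of them.

Set $T=5N^{q+2}(J+M_0)$. If $\phi$ is satisfiable, Lemma 6 gives a schedule in which every activity earns 1 in every period after the first $T/N$. We have proved our main result.

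**Theorem 2.** *For every $\epsilon\in(0,1)$ there are a finite state set, an initial state, a transition function with two tasks (one of them idle), and a $\{0,1\}$-valued utility function with the following property. For DRA instances with $M=1$ in which all activities share these data, it is NP-hard to distinguish*

$$z^*\ge1-\frac1N\qquad\text{from}\qquad z^*<N^{\epsilon-1}.$$

*This holds with integer consumptions and capacity of size $O(N)$, a horizon polynomial in $N$, and headroom $1/(2N)$.*

**Corollary 1.** *For every $\epsilon\in(0,1)$ there is an $s$ such that, unless P = NP, no polynomial-time algorithm for instances with $M=1$, $|\mathcal A|=2$, and $|\mathcal S|\le s$ has any of the following guarantees:*

- *factor $O(N^{1-\epsilon})$;*
- *factor $O(\delta^{-(1-\epsilon)})$, where the headroom $\delta$ is part of the input;*
- *additive error at most $(1-N^{\epsilon-1})\overline U$.*

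**Proof:** Apply Theorem 2 with $\epsilon/2$. Its instances have $\overline U\le1$ and $\delta=1/(2N)$. When $z^*\ge1-1/N$, each guarantee yields a schedule of value $\Omega(N^{\epsilon-1})$, which exceeds $N^{\epsilon/2-1}$ for large $N$. □

For comparison, idling every activity has additive error at most $\overline U$.

## 7 Using Headroom

The hard instances contain tasks that nearly exhaust a resource. We now show that such tasks are necessary.

Consider an instance with headroom $\delta$. Write $s=|\mathcal S|$ and $U^*=NTz^*$. Regard each state-task pair of activity $n$ as an edge $e$ of its state graph, with *size*

$$\rho(e)=\max_m r_{n,m}(e)/R_m\le1-\delta.$$

In a feasible period the sizes sum to at most $M$. Conversely, a period is feasible if they sum to at most 1. For a walk, $u$ denotes its total utility and $\rho$ its largest edge size. Both are zero for an empty walk. We assume for now that $T\ge12s$.

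### 7.1 Plans

A *plan* for an activity consists of four walks, each of length at most $s$:

- a walk $P$ from the initial state to a state $x$;
- a nonempty closed walk $C$ at $x$;
- a walk $Q$ from $x$ to a state $y$;
- a closed walk $K$ at $y$, possibly empty.

Its *value* is $u(P)+u(Q)+Tu(K)/|K|$, with the last term omitted if $K$ is empty. Its *weight* is

$$\max\{\rho(P),\rho(C)\}+\frac sT\rho(Q)+\rho(K).$$

A *fractional selection* gives plans nonnegative coefficients that sum to at most 1 for each activity.

**Lemma 7.** *Some fractional selection has total value at least $U^*/2$ and total weight at most $3Ms$.*

**Proof:** Consider one activity's trajectory in an optimal schedule, with edge sizes $\rho_1,\dots,\rho_T$. Its first repeated state $x$ determines $P$ and $C$ within the first $s$ edges. By successively erasing cycles, decompose the part after $P$ into a simple path $Q_0$ from $x$ and simple cycles $K_1,K_2,\dots$. Let $Q_i$ be a simple path from $x$ to $K_i$ that uses only edges of the trajectory.

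Give coefficient $1/2$ to $(P,C,Q_0,\emptyset)$ and coefficient $|K_i|/(2T)$ to $(P,C,Q_i,K_i)$. These coefficients sum to at most 1, and they collect at least half the trajectory's utility. Their weight is at most

$$\sum_{t\le s}\rho_t+\frac sT\sum_t\rho_t+\frac{s}{2T}\sum_t\rho_t.$$

Summed over activities, this is at most $3Ms$. □

**Lemma 8.** *Given either a single plan, or plans for distinct activities with total weight at most $\delta/16$, one can compute in polynomial time a feasible schedule whose total utility is at least a third of their total value.*

**Proof:** Activities without a plan idle. A single plan is carried out by following $P$ and $Q$ and then repeating $K$, or idling if $K$ is empty. This is feasible, and complete rounds of a nonempty $K$ occupy at least $T-3s\ge T/3$ periods.

For several plans, the sizes $\rho(Q)$ sum to at most $\delta T/(16s)\le T/(32s)$. Pack them by first fit into bins of capacity $1-\delta$. All but one of the bins have load above $1/4$, so there are at most $1+T/(8s)$ bins. After the first $s$ periods, give the bins consecutive windows of $2s$ periods each. The last window ends by period $3s+T/4\le T/2$.

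Each activity follows $P$ and then repeats $C$. At its first visit to $x$ in its bin's window it starts $Q$, which it finishes within that window. It then repeats $K$, or idles if $K$ is empty.

In any period, the edges being used in walks $Q$ have total size at most $1-\delta$. All other edges in use have total size at most $\delta/16$. The schedule is therefore feasible. Complete rounds of each nonempty $K$ occupy at least $T/2-s\ge T/3$ periods. □

### 7.2 Task Assignment

For each activity, enumerate $x$, $y$, and upper bounds on the three sizes in the definition of weight, each bound being an edge size. For each choice, find a most valuable plan by dynamic programming over walk lengths. This gives polynomially many plans, and every plan is matched by one of them with no less value and no more weight.

Maximize value over fractional selections of these plans with total weight at most $\delta/16$. Scaling the selection of Lemma 7 by $\delta/(48Ms)$ shows that the optimum is at least $\delta U^*/(96Ms)$.

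This linear program has one coupling constraint. So, as in [5, Lemma 1], at most one activity is fractional at an optimal vertex. Either the integral part of that vertex or the most valuable single plan has at least half the optimal value. Lemma 8 then gives total utility at least $\delta U^*/(576Ms)$.

If $T<12s$, let a plan instead be an entire trajectory, with its utility as value and its largest edge size as weight. An optimal schedule has total weight at most $MT<12Ms$. A single plan is feasible, and so is any integral selection of weight at most 1. The same procedure with budget 1 has factor $24Ms$. The two cases together give the following.

**Theorem 3.** *For a DRA instance with nonnegative, time-invariant data and headroom $\delta$, one can compute in polynomial time a feasible schedule of value at least*

$$\frac{\delta}{576\,M|\mathcal S|}\,z^*.$$

By Corollary 1, unless P = NP, this factor cannot be replaced by $g(M,|\mathcal S|)\,\delta^{-(1-\epsilon)}$ for any function $g$ and any $\epsilon>0$.

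## 8 Extensions and Limitations

The consumptions in Theorem 2 are integers and the capacity is $O(N)$. The theorem therefore also applies to the model with resource roles in [5, Section 9], with one role and $O(N)$ identical units.

The lower bound in terms of headroom is not confined to $\delta=1/(2N)$. Adding polynomially many activities that never consume or earn preserves approximation factors. So, for any fixed $\alpha>0$, it persists on instances with $\delta\ge N^{-\alpha}$. We do not claim it for constant $\delta$.

The number of states in Theorem 2 is very large and depends on $\epsilon$, and the horizon is a polynomial of high degree. Theorem 1 has three states and a linear horizon, but it uses exponentially large numbers and excludes only constant factors. We leave open whether a single number of states gives hardness $N^{1-\epsilon}$ for every $\epsilon$.
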